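# The Price of Merging Many Distinct Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches that keep a distinct count for each of many labels, such as Ting's Count-HLL, are designed so that streams can be merged and labels can be aggregated. We ask how much space these two abilities cost. We determine the optimal space, up to logarithmic factors, for every profile of label cardinalities. If a query may combine $t$ streams and $k$ labels, the answer depends on them only through the product $kt$. At relative error $\varepsilon$, the cost of a long tail of small labels grows as $\sqrt{kt}$ until $kt$ reaches $\varepsilon^{-2}$.

The price of merging is therefore polynomial. On some profiles $\tilde O(\varepsilon^{-2})$ bits suffice for one stream, while every fully mergeable sketch needs $\Omega(\varepsilon^{-3})$ bits. The exponent $3/2$ is the largest possible. The upper bound comes from a new sketch with exactly unbiased estimates. We also show that pointwise Count-HLL is optimal among fully mergeable sketches on every profile, up to the width of a register.

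## KEYWORDS

Distinct counting, Mergeable summaries, Count-HLL, Sampling, Space lower bounds

## 1 INTRODUCTION

A reporting system may count the distinct viewers of each ad, and a network monitor may count the distinct sources contacting each address. In both cases a few labels are large and must be measured accurately. Most labels are small and matter mainly because they consume memory.

Ting [19] formalized this as the *many distinct count problem*. His requirements include merging sketches built on different streams and aggregating several labels in one query. These look harmless. For a single distinct count, giving up merging does not improve the $\varepsilon^{-2}$ dependence of the space [14]. For many additive counts, the standard guarantees are achieved by mergeable sketches [2].

We show that the combined problem behaves differently. A sketch that sees the whole stream can wait for a label to grow before spending memory on it. A sketch that will be merged cannot wait, because a label that is small in every stream may be large in their union. It is also expensive to distinguish a label that keeps acquiring new items from one that keeps repeating old ones. We turn these observations into matching upper and lower bounds.

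### 1.1 Related Work

Count-HLL [19] follows earlier sketches that share distinct counters among labels [8, 22]. Its analysis gives asymptotic consistency and error estimates, but no space lower bound. Hash-based sampling of pairs [9, 16] is another mergeable solution. The HIP estimator [6, 18] gives up merging to gain a constant factor, which is quantified in [17]. An appendix of [19] adds HIP counters to Count-HLL and keeps the same registers.

The closest algorithm to ours is the distinct sample-and-hold of Afek et al. [1]. It gives a label a full distinct counter once one of its pairs is sampled. Two-level filtering [20] likewise uses one sample to decide whether to keep another. Our sketch raises the sampling rate gradually, which gives a polynomial improvement over [1]. Its estimator uses the maximum inclusion probability of coordinated samples, as in [7].

For one distinct count shared among $t$ sites, $\Omega(t\varepsilon^{-2})$ bits of communication are needed [21], so that bound does not grow per site. A square root in the number of sites is familiar from distributed sampling of additive counts [13]. Jayram and Woodruff [15] prove polynomial lower bounds for norms of the vector of distinct counts, in a model with deletions. Feldman et al. [11] show that streaming algorithms for total symmetric functions can be made mergeable, and construct promise and multivalued problems for which this fails. To our knowledge, the cost of merging has not been studied for many distinct counts.

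### 1.2 Many Distinct Counts with Bounded Fan-in

The input is a collection of streams of pairs $(x,\ell)$, with item $x\in[U]$ and label $\ell\in[L]$. Pairs may repeat within and across streams. Each stream is sketched separately in one pass, using a shared random seed.

- A **query** names a set $T$ of at most $t$ streams and a set $J$ of at most $k$ labels. Its answer $n_{T,J}$ is the number of distinct items that occur in those streams with those labels. We call $\kappa=kt$ the *fan-in*, and a (stream, label) combination a *cell*.
- The **accuracy** requirement is $|\hat n-n_{T,J}|\le\varepsilon\max(n_{T,J},\theta)$ with probability at least $2/3$ for each query. Thus counts above the integer threshold $\theta$ have relative error $\varepsilon$. We write $\Delta=\varepsilon\theta$.
- A **profile** is a vector $\nu\in\mathbb N^L$. Let $n_\ell$ be the cardinality of label $\ell$ over all streams. The input *fits* $\nu$ if $\sum_\ell(n_\ell-\nu_\ell)_+\le\theta$. The allowance of $\theta$ pairs lets any label turn out to be large.

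Let $S_{k,t}(\nu)$ be the least $s$ for which some scheme, on every input that fits $\nu$, is accurate and has states of expected length at most $s$ bits under a prefix-free encoding. The scheme may know $\nu$. Its query procedure may inspect the states of all the streams in $T$, so lower bounds on $S_{k,t}$ apply to every way of merging. Our upper bounds use actual merge operations.

## 2 OVERVIEW

The cost of a label with cardinality $n$ turns out to be

$$\psi_\kappa(n)=\frac{u}{\varepsilon^2}\min\{1,\ \varepsilon\sqrt\kappa+\kappa u\},\qquad u=\min(1,n/\theta).$$

Define

$$\Psi_\kappa(\nu)=\varepsilon^{-2}+\sum_\ell\psi_\kappa(\nu_\ell),\qquad K=\sum_\ell\min(1,\nu_\ell/\theta).$$

The following results hold under the assumptions in section 2.3.

**Theorem 1 (Price of fan-in).** *For every profile $\nu$ and all $k,t\ge1$,*
$$\frac{c\,\Psi_{kt}(\nu)}{\log(1/\varepsilon)}\le S_{k,t}(\nu)\le C\,\Psi_{kt}(\nu)\log(1/\varepsilon)\log U .$$
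*The sketch attaining the upper bound does not need to know $\nu$.*

**Theorem 2 (Optimality of Count-HLL).** *For every profile $\nu$ and all $t\ge\varepsilon^{-2}$,*
$$c\,(K+1)\varepsilon^{-2}\le S_{1,t}(\nu)\le C\,(K+1)\varepsilon^{-2}\log\log U .$$
*The upper bound holds for every $t$. It is attained by pointwise Count-HLL with depth $O(\varepsilon^{-2})$ and width $O(K+1)$.*

**Corollary 3 (The exponent $3/2$).** *For every $\nu$ and $t$, we have $S_{1,t}(\nu)\le C\,S_{1,1}(\nu)^{3/2}\log\log U$. For the profile with $\lceil\varepsilon^{-3}\rceil$ labels of cardinality $\lceil\varepsilon^2\theta\rceil$,*
$$S_{k,t}=\tilde\Theta\big(\varepsilon^{-2}\min\{\sqrt{kt},\,1/\varepsilon\}\big),$$
*so the exponent cannot be improved.*

### 2.1 Construction overview

A query touches at most $\kappa$ cells, so each cell may contribute variance $\Delta^2/\kappa$. A cell with $m$ items should then be sampled at a rate of about $\kappa m/\Delta^2$. The sketch does not know $m$, so it tracks a rough estimate and raises the rate as that estimate grows. A separate hash function drives the estimate, which keeps the final answer unbiased.

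### 2.2 Lower bound overview

We hide one bit in each of $\kappa$ cells. Each bit shifts its cell's count by about $\Delta/\sqrt\kappa$. A reconstruction argument shows that an accurate scheme must reveal one of these bits. This step treats streams and labels symmetrically, which explains the product $kt$.

We then hide a bit in two ways. Placing fresh items among repeated ones gives the term $\varepsilon\sqrt\kappa$ in $\psi_\kappa$. Changing the overlap between two batches of items gives the term $\kappa u$.

### 2.3 Assumptions

Throughout, $c$ and $C$ are positive absolute constants, and tildes hide factors polylogarithmic in $U$. We assume
$$\varepsilon\le c_0:=1/20480,\qquad \theta\ge C\varepsilon^{-2},\qquad U\ge CL\theta^3 .$$
No constants have been optimized. As in [19], hash functions are fully random and are not charged to the sketch. The lower bounds also allow private coins and unlimited computation. A table of symbols is in appendix A.

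## 3 SKETCH CONSTRUCTION

We call the new sketch a *graduated sample*. Set
$$\Lambda=1+2\ln(2/\varepsilon),\qquad\lambda=\min(\varepsilon^{-2},\kappa\Lambda),\qquad\sigma=\Delta/\sqrt\lambda ,$$
so that $1\le\sigma\le\theta/\lambda$. Let $h(x)$ and $g(x,\ell)$ be independent hashes, uniform on $[0,1]$.

### 3.1 Updates and merges

For each label, the *pilot* holds the at most two pairs with the smallest values of $g$ among those below $1/\sigma$. If it holds two, let $m_\ell$ be the reciprocal of the larger value. Otherwise let $m_\ell=\sigma$.

The second smallest of $n\ge2$ uniform variables is $Beta(2,n-1)$. It has mean $2/(n+1)$, and its reciprocal has mean $n$. Hence a label with $n\ge1$ distinct items satisfies

$$\mathbb E\,m_\ell\le\sigma+n,\qquad \mathbb E\,\frac1{m_\ell}\le\min\Big(\frac1\sigma,\frac2{n+1}\Big).\tag{1}$$

The sample is controlled by a rising rate and a falling rate,
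$$r(m)=\frac{\min(\lambda m,\theta)}{\Delta^2}\le1,\qquad f(m)=\frac1{\varepsilon^2m}.$$

**Algorithm 1** Graduated sample

```
Update(x, ℓ):
    update the pilot of ℓ
    write a record (x, ℓ) with tag r(m_ℓ), replacing any older one
    Prune(ℓ)

Merge(two sketches):
    for each label, keep the two smallest pilot entries
    unite the records, keeping the larger tag of a repeated pair
    Prune every label

Prune(ℓ):
    delete each record (y, ℓ) with h(y) > min(its tag, f(m_ℓ))
```

A label with no records and an empty pilot occupies no space.

For a pair in the input, let $p(x,\ell)$ be the largest tag written at any of its arrivals. Let $q(x,\ell)=\min\{p(x,\ell),f(m_\ell)\}$, using the current $m_\ell$. Both quantities depend on $g$ and not on $h$.

Updates and merges can only increase $m_\ell$. So if $h(x)\le q(x,\ell)$, the record with tag $p(x,\ell)$ has survived every pruning. Otherwise no record of the pair survives. Thus *a pair is stored exactly when $h(x)\le q(x,\ell)$, and in that case $q(x,\ell)$ can be read from the sketch.*

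### 3.2 Estimation

Merge the streams in $T$. For an item $x$ counted by the query, let $q(x)$ be the maximum of $q(x,\ell)$ over the labels $\ell\in J$ with which it occurs. The item has a record under some label in $J$ exactly when $h(x)\le q(x)$. In that case the maximizing record is present, so $q(x)$ is known. Summing over these items, define
$$\hat n=\sum_x\frac1{q(x)},\qquad \hat V=\sum_x\frac{1-q(x)}{q(x)^2}.$$

**Theorem 4 (Unbiasedness and error).** *For every input and every query with $|T||J|\le\kappa$ and answer $n$,*
$$\mathbb E\hat n=n,\qquad\mathbb E\hat V=\operatorname{Var}\hat n\le6\varepsilon^2\max(n,\theta)^2 .$$

*Proof.* Given $g$, the items are included independently with probabilities $q(x)$. This proves both equalities, and shows that $\operatorname{Var}\hat n\le\sum_x\mathbb E[1/q(x)]$, where the sum is over all $n$ items.

Assign each item $x$ to one queried cell that contains it. Let $\ell$ be that cell's label and suppose $x$ is its $i$th distinct item. Let $m'$ be the pilot estimate just after $x$ first arrives there. Then
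$$\frac1{q(x)}\le\frac{\Delta^2}{\lambda m'}+\frac{\Delta^2}\theta+\varepsilon^2m_\ell .$$
By (1), the last two terms contribute at most $\varepsilon^2n(2\theta+n)$ in total.

If $\lambda=\varepsilon^{-2}$, then $\lambda m'\ge\lambda\sigma=\theta$ and the first term is at most $\varepsilon^2\theta$. Otherwise $\lambda=\kappa\Lambda$. For $i>\theta/\lambda$, the first term has mean at most $2\varepsilon^2\theta$ by (1). The remaining items of one cell contribute at most
$$\frac{\Delta^2}\lambda\sum_{i\le\theta/\lambda}\min\Big(\frac1\sigma,\frac2{i+1}\Big)\le\frac{\Delta^2}\lambda\Big(1+2\ln\frac{\theta/\lambda+1}{\sigma}\Big)\le\frac{\Delta^2\Lambda}\lambda=\frac{\Delta^2}\kappa .$$
There are at most $\kappa$ cells, so the variance is at most $\varepsilon^2(\theta^2+4n\theta+n^2)$. ∎

The theorem makes no assumption about overlap between labels. In contrast, the finite-sample estimators for aggregate Count-HLL are biased when labels overlap heavily [19].

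### 3.3 Space

**Lemma 5 (Size).** *A graduated sample, merged or not, stores at most $3\sum_\ell\psi_\lambda(n_\ell)$ entries in expectation.*

*Proof.* Consider a label with $n\le\theta$ items. By (1), its expected number of records is at most $n\min\{\lambda(\sigma+n),\theta\}/\Delta^2=\psi_\lambda(n)$. Its pilot has expected size at most $n/\sigma\le\psi_\lambda(n)$.

If $n>\theta$, then $\psi_\lambda(n)=\varepsilon^{-2}$. The label has at most $n\,\mathbb Ef(m_\ell)\le2\varepsilon^{-2}$ records in expectation, and at most two pilot entries. ∎

A tag can be encoded by the pilot item that determined it, so each entry takes $O(\log U)$ bits. We have $\psi_\lambda\le\Lambda\psi_\kappa$. For $e\ge0$ we also have
$$\psi_\kappa(\nu_\ell+e)\le\psi_\kappa(2\nu_\ell)+\psi_\kappa(2e)\le4\psi_\kappa(\nu_\ell)+\frac{2e}{\varepsilon^2\theta}.$$
An input that fits $\nu$ therefore needs $O(\Lambda\Psi_\kappa(\nu))$ entries in expectation. By Chebyshev's inequality, the average of 18 independent copies is accurate. This proves the upper bound in Theorem 1.

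When every $\nu_\ell\le\theta$, as in Corollary 3, the size can also be capped. Every record retained at any time in any stream satisfies $h(x)\le r(m_\ell)$, where $m_\ell$ is the pilot estimate for the entire input. The calculation above bounds the expected number of such pairs, and Markov's inequality applies.

## 4 LOWER BOUNDS

Let $\delta=10^{-3}$. By taking the median of a constant number of copies, we may assume that each query fails with probability at most $\delta/2$. Let $s$ be the size of this scheme. On a random input that fits $\nu$, every state has entropy $H\le s$, measured in nats.

Write $\operatorname{Hel}(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, which is the square of a metric. We use the standard inequalities

$$\mathrm{KL}\Big(P\,\Big\|\,\frac{P+Q}2\Big)\le\operatorname{Hel}(P,Q)\le\mathrm{KL}(P\|Q).\tag{2}$$

The first follows by bounding KL by the $\chi^2$ divergence. As in [4], we also use *superadditivity*: if the $X_i$ are independent, then $\sum_iI(X_i;M)\le H(M)$.

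### 4.1 Accurate queries reveal a cell

An *experiment* is a random input on $t$ streams that always fits $\nu$. It has $k$ distinct special labels $\ell_1,\dots,\ell_k$. Each cell $e\in[t]\times[k]$ has an independent fair bit $Z_e$ and a count $F_e$. We require the following, for constants $\mu_0,\mu_1$ with $\tau:=|\mu_0-\mu_1|\ge1280\Delta/\sqrt\kappa$.

- **(E1)** With probability at least $1-\delta/2$, every nonempty query on special labels has answer $\beta_J+\sum_{e\in T\times J}F_e\le2\theta$, where $\beta_J$ is determined by the labels in $J$.
- **(E2)** For every cell, $P(|F_e-\mu_{Z_e}|>\tau/4)\le\delta$.

The *view* $W$ consists of the seed, the special labels and all $t$ final states. The next lemma adapts Dinur–Nissim reconstruction [10] to queries that are rectangles.

**Lemma 6 (Reconstruction).** *In every experiment there is a cell $e$ for which the laws of $W$ given $Z_e=0$ and given $Z_e=1$ have KL divergence greater than $1/2$, in both directions.*

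*Proof.* For sign vectors $a\in\{\pm1\}^t$ and $b\in\{\pm1\}^k$, the number $a^\top Fb$ is a signed sum over four rectangles. From $W$ we can therefore estimate it to within $8\Delta$ with probability at least $1-4\delta$.

Call a matrix $G$ *consistent* if $a^\top Gb$ is within $8\Delta$ of this estimate for at least $49/50$ of all pairs $(a,b)$. By Markov's inequality, $F$ is consistent with probability at least $1-200\delta$. Suppose it is. Choose any consistent $G$ and let $D=G-F$. Then $|a^\top Db|\le16\Delta$ for at least $24/25$ of the pairs.

For uniform signs, $a^\top Db$ has second moment $\|D\|^2$, in the Frobenius norm. Its fourth moment is at most $9\|D\|^4$. This follows from Cauchy–Schwarz and two applications of $\mathbb E(\sum a_iz_i)^4\le3(\sum z_i^2)^2$. The Paley–Zygmund inequality gives
$$P(|a^\top Db|\ge\|D\|/2)\ge1/16>1/25 .$$
Hence $\|D\|\le32\Delta$, and at most $(128\Delta/\tau)^2\le\kappa/100$ cells have $|D_e|\ge\tau/4$.

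Guess $Z_e$ by rounding $G_e$ to the nearer of $\mu_0$ and $\mu_1$. The expected fraction of wrong guesses is at most $200\delta+1/100+\delta<1/4$. So for some cell the two laws have total variation distance greater than $1/2$. Pinsker's inequality completes the proof. ∎

### 4.2 Fresh items among duplicates

There are $N$ *slots*, holding independent uniform values $x_1,\dots,x_N$ from a finite alphabet. In each of $R$ rounds, every slot shows its value independently with probability $1/4$. The state $M_j$ is an arbitrary function of $j$, $M_{j-1}$, and the slots and values shown in round $j$. The state $M_0$ is fixed. We call this the *plain* process.

Let $I$ be an independent uniform slot. In each round of the *tampered* process, with probability $1/2$, the value in slot $I$ is replaced for that round by a fresh uniform value.

We want to show that the two processes look alike even to an observer who knows $x$ and $I$. The difficulty is that a single checksum in $M_{j-1}$, together with the other values, can determine $x_I$. We avoid this by choosing the shown slots in two stages. The first stage hides half of the slots from the round, so that a fresh value resembles the true one. The second stage ensures that a typical value has little influence on the next state. Subsampling plays a related role in adaptive data analysis [5].

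**Lemma 7 (Fresh items are hard to notice).** *The KL divergence of the plain law of $(x,I,M_R)$ from its tampered law satisfies*
$$\mathrm{KL}(\text{plain}\,\|\,\text{tampered})\le\frac{20}N\sum_{j=1}^RH(M_j),$$
*where the entropies are those of the plain process.*

*Proof.* In round $j$, first draw a uniformly random set $A\subseteq[N]$. Then show each slot of $A$ with probability $1/2$. For a state $m$ and an assignment $z$ of values to $A$, let $P(m,z)$ be the law of the next state. For $i\in A$, define the influence
$$\gamma_i(m,z)=\operatorname{Hel}\big(P(m,z),\,P(m,z_{A\setminus i})\big)\in[0,2].$$
Write $M=M_{j-1}$. Let $y$ be a fresh uniform value, and let $x^i_A$ be $x_A$ with coordinate $i$ replaced by $y$. All expectations below refer to the plain process.

*True values have little influence.* Condition on $(M,A,x_A)$. The indicators that the slots of $A$ are shown are independent fair bits. Given that slot $i$ is not shown, $M_j$ has law $P(M,x_{A\setminus i})$. By (2), the mutual information between that bit and $M_j$ is at least $\gamma_i/2$. Superadditivity gives

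$$\mathbb E\sum_{i\in A}\gamma_i(M,x_A)\le2H(M_j).\tag{3}$$

*Fresh values have little influence.* Fix $A$ and $i\in A$. Let $Q$ and $Q'$ be the laws of $(M,x_A)$ and $(M,x_A^i)$. Then
$$\operatorname{Hel}(Q,Q')\le\mathrm{KL}(Q\|Q')=I(x_i;M\mid x_{A\setminus i}).$$
Pointwise, $Q'\le2Q+2(\sqrt Q-\sqrt{Q'})^2$. Since $\gamma_i\le2$,
$$\mathbb E\gamma_i(M,x^i_A)\le2\,\mathbb E\gamma_i(M,x_A)+4I(x_i;M\mid x_{A\setminus i}).$$
The set $A$ is uniform and independent of $(M,x)$. Substituting $A$ for $A\setminus i$ and using superadditivity,
$$\mathbb E_A\sum_{i\in A}I(x_i;M\mid x_{A\setminus i})=\mathbb E_A\sum_{i\notin A}I(x_i;M\mid x_A)\le H(M).$$
Together with (3), this gives

$$\mathbb E\sum_{i\in A}\gamma_i(M,x^i_A)\le4H(M_j)+4H(M_{j-1}).\tag{4}$$

*Chain rule.* Reveal $x$ and $I$, and then $(A,y,M_j)$ for each round in turn. The two processes differ only in the conditional law of $M_j$ when $I\in A$. There the plain law is $P=P(M,x_A)$, and the tampered law is $(P+P')/2$ with $P'=P(M,x_A^I)$.

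The two assignments agree on $A\setminus I$. By (2) and the triangle inequality, the conditional divergence is at most
$$\operatorname{Hel}(P,P')\le2\gamma_I(M,x_A)+2\gamma_I(M,x^I_A).$$
In the plain process, $I$ is independent of everything else. By (3) and (4), round $j$ contributes at most $(12H(M_j)+8H(M_{j-1}))/N$. Summing over the rounds proves the lemma. ∎

### 4.3 The cost of the tail

In both experiments below, each slot belongs to a label and values come from an alphabet of size $2000\theta^2$. Showing value $z$ in slot $i$ means inserting the item $(i,z)$ with that slot's label. There are at most $L\theta$ slots, so these items fit in $[U]$.

**Lemma 8 (Small labels).** *Suppose $\varepsilon\sqrt\kappa\le c_0$. Let $\nu'_\ell\le\min(\nu_\ell,\theta/k)$ be nonnegative integers with sum $N\ge2\theta$. Then $s\ge cN\sqrt\kappa/\Delta$.*

*Proof.* Give label $\ell$ exactly $\nu'_\ell$ slots, and draw one vector $x$ of values for all streams. Choose slots $I_1,\dots,I_k$ uniformly among tuples whose labels are distinct. Their labels are the special labels.

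Set $\tau=\lceil1280\Delta/\sqrt\kappa\rceil$ and $R=8\tau$. Each stream runs $R$ rounds with its own randomness. In stream $a$, slot $I_b$ is tampered with if $Z_{ab}=1$. Every stream ends by showing all of $x$. Let $F_{ab}$ be the number of fresh values shown in cell $(a,b)$.

At most $\kappa R\le20480\,\varepsilon\sqrt\kappa\,\theta\le\theta$ fresh values are drawn, so the input fits $\nu$. The probability that two values of the same slot coincide is at most $\theta^2/(2000\theta^2)=\delta/2$. This gives (E1) with $\beta_J=\sum_{\ell\in J}\nu'_\ell\le\theta$.

The count $F_e$ is $0$ when $Z_e=0$ and is $Binomial(R,1/8)$ when $Z_e=1$. Since $\tau\ge1280\varepsilon^2\theta/c_0\ge16/\delta$, Chebyshev's inequality gives (E2) with $\mu_0=0$ and $\mu_1=\tau$.

Let $e=(a,b)$ be the cell given by Lemma 6. Condition on the algorithm's randomness, the other bits of $Z$, and the other chosen slots. Also condition on all values and random choices belonging to the other special labels. Then $I_b$ is uniform on the remaining slots, of which there are at least $N-\theta\ge N/2$.

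On those slots, the first $R$ rounds of stream $a$ form the plain process if $Z_e=0$ and the tampered process if $Z_e=1$. The view can be generated from $(x,I_b,M_R)$ and the conditioned variables without knowing $Z_e$: finish stream $a$ and simulate the others. Apply Lemma 7 and average over the conditioning. Data processing gives $1/2<40Rs/N$, so $s>N/(640\tau)$. ∎

### 4.4 The cost of larger labels

We use the strong data processing inequality of Ahlswede and Gács [3], in the way that [12] applies it to estimating correlations. Let $B$ be uniform on $\{0,1\}^v$. Let each bit of $B'$ independently agree with the corresponding bit of $B$ with probability $(1+\rho)/2$. If $M-B-B'$ is a Markov chain, then

$$I(M;B')\le\rho^2I(M;B).\tag{5}$$

**Lemma 9 (Larger labels).** *Let $v$ be an integer with $5120\Delta/\sqrt\kappa\le v\le\theta/\kappa$. Suppose that $m\ge2k-1$ labels have $\nu_\ell\ge v$. Then $s\ge c\,m\kappa v^2/\Delta^2$. Moreover, $s\ge c\,\varepsilon^{-2}$ for every profile.*

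*Proof.* Give each of the $m$ labels $v$ slots. Choose $k$ distinct special labels uniformly among them. The slots of an ordinary label have the same uniform values in all streams. The slots of a special label have independent uniform values in each stream.

Set $\tau=1280\Delta/\sqrt\kappa$ and $\rho=4\tau/v\le1$. Stream $a$ has two phases. In the first, it shows every slot independently with probability $1/2$. Let $B_\ell\in\{0,1\}^v$ record the slots shown for label $\ell$. In the second, it shows a subset $B'_b$ of the slots of each special label $\ell_b$. If $Z_{ab}=0$, this subset is uniform and independent. If $Z_{ab}=1$, it is a $\rho$-correlated copy of $B_{\ell_b}$. Let $F_{ab}$ be the number of slots of $\ell_b$ shown in either phase.

The special labels receive at most $\kappa v\le\theta$ pairs, so the input fits $\nu$. Two values of the same special slot coincide with probability at most $\delta/2$, which gives (E1) with $\beta_J=0$. The count $F_e$ is binomial with $v$ trials and mean $3v/4-\tau Z_e$. By Chebyshev's inequality, the probability in (E2) is at most $4v/\tau^2\le4/(1280^2\varepsilon^2\theta)\le\delta$.

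Let $e=(a,b)$ be the cell given by Lemma 6, and let $M$ be the state of stream $a$ after its first phase. Let $\Omega$ consist of:

- the algorithm's randomness and the other bits of $Z$;
- the other special labels and their subsets in stream $a$;
- the values of all slots in stream $a$.

Within one stream, the values have the same law whichever labels are special. So, given $\Omega$, the label $\ell_b$ is uniform on the remaining $m-k+1\ge m/2$ labels. It is independent of their vectors $B_\ell$ and of $M$.

The view can be generated from $(\Omega,\ell_b,M,B'_b)$ without knowing $Z_e$. Given $(\Omega,\ell_b)$, the law of $(M,B'_b)$ under $Z_e=0$ is the product of its marginals under $Z_e=1$. By data processing, (5) and superadditivity,
$$\frac12<I(M;B'_b\mid\Omega,\ell_b,Z_e=1)\le\frac{2\rho^2}m\,H(M\mid\Omega)\le\frac{2\rho^2s}m .$$
This proves the first claim.

For the second claim, take $m=k=t=1$ and $v=\theta$. The input then has at most $\theta$ distinct pairs and fits every profile. This recovers the known bound of [14]. ∎

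### 4.5 Proof of the lower bound in Theorem 1

A scheme for $(k,t)$ also works for any $k'\le k$ and $t'\le t$. For each real $y\in[1,kt]$, we can arrange that $k't'\in[y/2,y]$. To do so, take $t'=\min(t,\lfloor y\rfloor)$ and $k'=\min(k,\lfloor y/t'\rfloor)$.

Let $\kappa_0=\min(kt,c_0^2\varepsilon^{-2})$. Since $\psi_{kt}\le\psi_{\kappa_0}/c_0$, it suffices to bound $\sum_\ell\psi_{\kappa_0}(\nu_\ell)$. Put $v_0=10240\Delta/\sqrt{\kappa_0}$, so that $\varepsilon^2\theta\le v_0\le\theta/\kappa_0$. By Lemma 9, $\varepsilon^{-2}=O(s)$.

First consider the labels with $\nu_\ell\le v_0$, and let $N$ be their total cardinality. They contribute $O(N\sqrt{\kappa_0}/\Delta)$. If $N<2\theta$, this is $O(\varepsilon^{-2})$. Otherwise it is $O(s)$, by Lemma 8 with $y=\kappa_0$.

Divide the other labels into $O(\log(1/\varepsilon))$ classes of the form $v\le\min(\nu_\ell,\theta)<2v$, with integers $v\in[v_0,\theta]$. A class of $m$ labels contributes $O(myv^2/\Delta^2)$, where $y=\min(\kappa_0,\theta/v)$. If $mv<2\theta$, this is $O(\varepsilon^{-2})$. Otherwise choose $k't'\in[y/2,y]$. Then
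$$m\ge2k',\qquad k't'v\le\theta,\qquad k't'v^2\ge\kappa_0v_0^2/2\ge(5120\Delta)^2 .$$
Lemma 9 applies and shows that the class contributes $O(s)$.

Adding the contributions gives $\Psi_{kt}(\nu)=O(s\log(1/\varepsilon))$. ∎

## 5 CONSEQUENCES FOR EXISTING METHODS

### 5.1 Count-HLL

The pointwise construction of [19] has a worst-case guarantee at finite sizes. We prove it for a simple threshold estimator in appendix B. We do not analyze the composite likelihood estimator.

**Lemma 10 (Finite-sample guarantee).** *Pointwise Count-HLL with depth $d=\lceil(512/\varepsilon)^2\rceil$ and width $w\ge8(K+1)$ answers single-label queries accurately on every input that fits $\nu$. Registers of $O(\log\log U)$ bits suffice.*

*Proof of Theorem 2.* Merging Count-HLL sketches gives exactly the sketch of the union, so Lemma 10 is the upper bound. If $K<2$, the lower bound follows from Lemma 9. Otherwise apply Lemma 8 with one label per query, $\lfloor c_0^2\varepsilon^{-2}\rfloor$ streams and $\nu'_\ell=\min(\nu_\ell,\theta)$. Then $N=K\theta$, and $s\ge cK\varepsilon^{-2}$. ∎

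*Proof of Corollary 3.* The same choice of $\nu'$ with a single stream, together with Lemma 9, gives $S_{1,1}\ge c\,(K/\varepsilon+\varepsilon^{-2})$. Therefore
$$\frac{K+1}{\varepsilon^2}=\frac{K+1}\varepsilon\cdot\frac1\varepsilon=O\big(S_{1,1}^{3/2}\big),$$
and Theorem 2 gives the first claim. In the stated profile, every label has $u=\Theta(\varepsilon^2)$ and costs $\psi_\kappa=\Theta(\min\{1,\varepsilon\sqrt\kappa\})$. Theorem 1 gives the second claim. ∎

### 5.2 Sampling methods

Uniform hash-based sampling needs a rate of order $1/(\varepsilon^2\theta)$ to measure a label of cardinality $\theta$. Distinct sample-and-hold [1] admits labels at a rate of order $1/\Delta$ per pair, and gives each admitted label order $\varepsilon^{-2}$ registers. Table 1 evaluates these methods on the profile of Corollary 3.

| Method | Queries supported | Space |
|---|---|---|
| Distinct sample-and-hold [1] | $k=t=1$ | $\varepsilon^{-4}$ |
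| Uniform hash-based sampling | all $k,t$ | $\varepsilon^{-3}$ |
| Pointwise Count-HLL | $k=1$, all $t$ | $\varepsilon^{-3}$ |
| Graduated sample, and the lower bound | given $k,t$ | $\varepsilon^{-2}\min(\sqrt{kt},1/\varepsilon)$ |

Table 1: Space on a long tail, ignoring logarithmic factors.

## 6 DISCUSSION

Fan-in is a design parameter for many distinct counts. Unlimited merging requires essentially all of the space that Count-HLL uses. A system that combines only a few streams and labels can use polynomially less. Up to logarithmic factors, merging seven daily sketches costs the same as aggregating seven labels.

Our results are theoretical, and we have not run experiments. A graduated sample stores identifiers where Count-HLL stores short registers, so the practical crossover remains to be measured. The logarithmic gap in Theorem 1 is open. Finally, the lower bounds use a large item universe and many repetitions. It would be useful to know how the price falls when each pair can occur only a bounded number of times.

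## REFERENCES

[1] Y. Afek, A. Bremler-Barr, E. Cohen, S. Landau Feibish, and M. Shagam. 2016. Efficient distinct heavy hitters for DNS DDoS attack detection. arXiv:1612.02636.

[2] P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, and K. Yi. 2013. Mergeable summaries. *TODS*.

[3] R. Ahlswede and P. Gács. 1976. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. 2004. An information statistics approach to data stream and communication complexity. *JCSS*.

[5] G. Blanc. 2023. Subsampling suffices for adaptive data analysis. In *STOC*.

[6] E. Cohen. 2014. All-distances sketches, revisited: HIP estimators for massive graphs analysis. In *PODS*.

[7] E. Cohen, H. Kaplan, and S. Sen. 2009. Coordinated weighted sampling for estimating aggregates over multiple weight assignments. In *VLDB*.

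[8] G. Cormode and S. Muthukrishnan. 2005. Space efficient mining of multigraph streams. In *PODS*.

[9] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. 2015. A framework for estimating stream expression cardinalities. arXiv:1510.01455.

[10] I. Dinur and K. Nissim. 2003. Revealing information while preserving privacy. In *PODS*.

[11] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. 2006. On the complexity of processing massive, unordered, distributed data. arXiv:cs/0611108.

[12] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. 2019. Communication complexity of estimating correlations. In *STOC*.

[13] Z. Huang, K. Yi, Y. Liu, and G. Chen. 2011. Optimal sampling algorithms for frequency estimation in distributed data. In *INFOCOM*.

[14] P. Indyk and D. Woodruff. 2003. Tight lower bounds for the distinct elements problem. In *FOCS*.

[15] T. S. Jayram and D. Woodruff. 2009. The data stream space complexity of cascaded norms. In *FOCS*.

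[16] K. Lang and L. Rhodes. 2019. Kevin's last sketch: Frequent distinct tuples. Apache DataSketches.

[17] S. Pettie, D. Wang, and L. Yin. 2020. Non-mergeable sketching for cardinality estimation. arXiv:2008.08739.

[18] D. Ting. 2014. Streamed approximate counting of distinct elements: beating optimal batch methods. In *KDD*.

[19] D. Ting. 2019. Approximate distinct counts for billions of datasets. In *SIGMOD*.

[20] S. Venkataraman, D. Song, P. Gibbons, and A. Blum. 2005. New streaming algorithms for fast detection of superspreaders. In *NDSS*.

[21] D. Woodruff and Q. Zhang. 2014. An optimal lower bound for distinct elements in the message passing model. In *SODA*.

[22] Q. Xiao, S. Chen, M. Chen, and Y. Ling. 2015. Hyper-compact virtual estimators for big network data based on register sharing. In *SIGMETRICS*.

## A TABLE OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $U,L$ | Numbers of possible items and labels |
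| $k,t,\kappa$ | Labels per query, streams per query, fan-in $kt$ |
| $\varepsilon,\theta,\Delta$ | Relative error, threshold, additive error $\varepsilon\theta$ |
| $n_\ell,\nu_\ell$ | Cardinality of a label and its value in the profile |
| $K$ | Total load $\sum_\ell\min(1,\nu_\ell/\theta)$ |
| $\psi_\kappa,\Psi_\kappa$ | Cost of a label and of a profile |
| $S_{k,t}$ | Optimal space |
| $m_\ell,\sigma$ | Pilot estimate and its minimum value |
| $d,w$ | Depth and width of Count-HLL |

## B PROOF OF LEMMA 10

In the pointwise construction, each pair independently chooses a uniform row and a $Geometric(1/2)$ value in $\{1,2,\dots\}$. Each (row, label) combination independently chooses a uniform column. A register holds the largest value sent to it, or 0 if there is none.

Fix a label $\ell$ with cardinality $n$. In each row, call its register the *signal* register, and call the cyclically next one the *background* register. Estimating the noise from the sketch itself is the idea of [19].

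A pair lands in a given row with value above $v$ with probability $\pi_v=2^{-v}/d$. The background and signal registers therefore have cdfs
$$\Phi(v)=\prod_{j\ne\ell}\Big(1-\frac{1-(1-\pi_v)^{n_j}}w\Big),\qquad\Gamma(v)=(1-\pi_v)^n\,\Phi(v).$$
Let $\hat\Phi$ and $\hat\Gamma$ be the corresponding empirical cdfs over the $d$ rows.

Condition on the column choices, and consider one chosen register in each of two rows. A pair cannot land in both rows, so the events that these registers are at most $v$ have nonpositive covariance. Their conditional probabilities depend on independent column choices. Hence the unconditional covariance is also nonpositive. It follows that $\hat\Phi(v)$ and $\hat\Gamma(v)$ each have variance at most $1/(4d)$.

Let $v_0$ be the least $v\ge0$ with $\pi_v\le1/\theta$. Let $\hat v$ be the least $v\ge v_0$ with $\hat\Gamma(v)\ge1/2$. The estimator is
$$\hat n=\frac{\ln\big(\hat\Gamma(\hat v)/\hat\Phi(\hat v)\big)}{\ln(1-\pi_{\hat v})},$$
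or 0 if this is undefined.

Since the input fits $\nu$, we have $\sum_j\min(1,n_j/\theta)\le K+1$. Thus $\Phi(v)\ge1-(K+1)/w\ge7/8$ for all $v\ge v_0$. Let $v_1$ be the least $v\ge v_0$ with $n\pi_v\le1/8$. Then $\Gamma(v_1)>3/4$. Because $d\le\theta$, we also have $1/\pi_{v_1}\le16\max(n,\theta)$. If $v_1-6\ge v_0$, then $\Gamma(v_1-6)\le e^{-4}$.

Consider the at most seven levels from $\max(v_0,v_1-6)$ to $v_1$. By Chebyshev's inequality, with probability at least $1-14/64>2/3$, both empirical cdfs are within $\eta=4/\sqrt d$ of their means at all of these levels. On this event, monotonicity of $\hat\Gamma$ places $\hat v$ among them. All four cdfs are at least $1/4$ at $\hat v$, so
$$|\hat n-n|\le\frac{8\eta}{\pi_{\hat v}}\le\frac{8\eta}{\pi_{v_1}}\le\frac{512\max(n,\theta)}{\sqrt d}\le\varepsilon\max(n,\theta).$$

Finally, $v_1\le\log_2(16U)$. Capping the registers just above this level does not affect the argument and leaves $O(\log\log U)$ bits per register. ∎
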